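# Gradient Consistent Smoothing of $g((h(x))_+)$: Scaled Widths and the Exact Class of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth approximations of $f(x)=g((h(x))_+)$ on $R^n$, where $g$ and $h$ are continuously differentiable and each plus function is convolved with an even density $\rho$ with finite first moment. A theorem of X. Chen asserts that one common width gives gradient consistency. This needs further hypotheses, and known results assume regularity or a rank condition. We remove these hypotheses by making the $i$th width asymptotically proportional to $\|\nabla h_i(x)\|$. The resulting smoothing is gradient consistent for all $g$ and $h$ if and only if $\rho$ is a one-dimensional marginal of a spherically symmetric distribution on $R^{n-1}$. Hence the neural network and CHKS kernels work in every dimension, and the uniform kernel works exactly when $n\le4$. If $n\ge3$ and $\rho$ is attracted to the normal law, Euclidean norms are the only continuous even rules for choosing the width from the gradient that can work. Consistency extends to vector-valued maps and, under an integrable bound, to expectations of nonregular integrands. We also give a smoothing method on compact convex sets whose accumulation points are Clarke stationary.

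**Keywords** nonsmooth, nonconvex minimization · smoothing methods · gradient consistency · Clarke subdifferential · spherical distributions

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X}\ f(x):=g((h(x))_+),\tag{1}$$

where $X\subseteq R^n$ is closed and convex, $h:R^n\to R^m$ and $g:R^m\to R$ are continuously differentiable, and $(t)_+=\max(0,t)$ acts on each component. The function $f$ is locally Lipschitz, but it need not be Clarke regular.

A smoothing method solves a sequence of differentiable approximations of (1). The following notions, taken from Chen [7], describe when this leads to stationary points of $f$. The smoothing parameter $\mu$ always lies in $(0,1]$.

**Definition 1** A *smoothing function* of $f$ is a function $\tilde f(x,\mu)$ that is continuously differentiable in $x$ and tends to $f(\bar x)$ as $x\to\bar x$, $\mu\downarrow0$, for each $\bar x$. It is *gradient consistent* if, for each $\bar x$, the set

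$$G_{\tilde f}(\bar x)=\mathrm{con}\{v\mid \nabla_x\tilde f(x^k,\mu_k)\to v\text{ for some }x^k\to\bar x,\ \mu_k\downarrow0\}$$

equals the Clarke subdifferential $\partial f(\bar x)$.

Convolution of $f$ with a mollifier is gradient consistent [14,18], but requires an $n$-dimensional integral. Chen [7, Theorem 1] instead replaces each plus function by a Chen–Mangasarian function [6] of width $\mu$, and states that the result is gradient consistent for all $g$ and $h$. The proof uses equality in Clarke's chain rule, which can fail when $\nabla g$ has negative entries. Example 1 below shows that the unrestricted statement fails for every kernel.

Burke, Hoheisel and Kanzow [5] extend the construction to finite max-functions and prove consistency of compositions under regularity or rank hypotheses that make the chain rule exact. Burke and Hoheisel [4] treat convex composite functions, which are regular. For expectations of nonregular composite max integrands, Burke, Chen and Sun [3] obtain Clarke subgradients as limits of smoothed gradients at a fixed point. Jordan et al. [16] smooth networks in which every plus function has its own bias variable. For definable, uniformly Lipschitz families, Schechtman [19] shows that the limits of gradients form a conservative field. This gives consistency almost everywhere, though not necessarily at the kinks.

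We obtain consistency at every point, for all continuously differentiable $g$ and $h$, by using the width $\mu\|\nabla h_i(x)\|+o(\mu)$ for the $i$th plus function. Our main results are the following.

(i) With these widths, a kernel gives gradient consistency for all $g$ and $h$ on $R^n$ if and only if it is a marginal of a spherically symmetric distribution on $R^{n-1}$.

(ii) Let $n\ge3$ and let the kernel be attracted to the normal law, as the three kernels used in [7] are. Then a continuous even rule for choosing the width from $\nabla h_i$ can work only if it is a Euclidean norm.

(iii) The kernels in (i) also recover the Clarke generalized Jacobian of vector-valued maps. Under an integrable bound, they recover the Clarke subdifferential of an expectation.

These results concern one layer of plus functions, possibly followed by one outer plus function. Deeper nesting and non-Lipschitz functions are not treated.

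Section 2 presents the counterexample and two classes of applications. Section 3 constructs the smoothing functions. Section 4 proves (i)–(iii). Section 5 gives algorithms in which the widths are constant within each iteration.

## 2 Motivational problems

### 2.1 Failure of a common width

A *kernel* is an even probability density $\rho$ on $R$ with $\kappa:=\int|s|\rho(s)ds<\infty$. We write $S$ for a random variable with density $\rho$ and $F$ for its distribution function. The Chen–Mangasarian function of width $\sigma>0$ is

$$\phi(t,\sigma)=\int_{-\infty}^\infty(t-\sigma s)_+\rho(s)ds .$$

It is continuously differentiable in $(t,\sigma)$, with $\nabla_t\phi=F(t/\sigma)$ and $\nabla_\sigma\phi=-\int_{-\infty}^{t/\sigma}s\rho(s)ds$. Moreover,

$$0\le\nabla_\sigma\phi\le\kappa,\qquad 0\le\phi(t,\sigma)-(t)_+\le\kappa\sigma,\qquad \phi(t,\sigma)-\phi(-t,\sigma)=t.\tag{2}$$

**Example 1** For any kernel there is $t<0$ with $F(2t)<F(t)$. Otherwise $F$ would vanish on $(-\infty,0)$, whereas it is continuous and $F(0)=\frac12$. Put $\varepsilon=2(F(t)-F(2t))>0$ and

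$$f(x)=(2x)_+-2(x)_++\varepsilon\big((x)_+-(-x)_+\big)=\varepsilon x .$$

Replacing each plus function by $\phi(\cdot,\mu)$ gives

$$\nabla_x\tilde f(x,\mu)=2F(2x/\mu)-2F(x/\mu)+\varepsilon .$$

This vanishes at $x=\mu t$. Hence $0\in G_{\tilde f}(0)$, while $\partial f(0)=\{\varepsilon\}$.

### 2.2 Regularized minimization problems

Since $t=(t)_+-(-t)_+$, the function $g$ in (1) may also depend directly on $x$. A continuous, piecewise $C^1$ function of one variable with breakpoints $t_1,\dots,t_r$ is the sum of a $C^1$ function and a linear combination of the $(t-t_j)_+$. Thus (1) contains the SCAD and minimax concave penalties and the censored regression loss $\sum_i|(a_i^Tx)_+-c_i|$ discussed in [7]. In this loss, plus functions occur with both signs, and the active vectors $a_i$ can be linearly dependent.

### 2.3 Stochastic complementarity problems

Expected residual minimization [8] for a stochastic linear complementarity problem has the objective

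$$f(x)=E\big[\|\min(x,M_\xi x+q_\xi)\|^2\big],\qquad \min(u,v)=u-(u-v)_+ .\tag{3}$$

The integrand need not be regular. For nonregular integrands, the subdifferential of the expectation can be strictly smaller than the expectation of the subdifferentials. Consistency for each $\xi$ separately is therefore not enough.

## 3 Smooth approximations

We now allow $g:R^m\to R^q$. For vector-valued maps, $\nabla$ denotes the transposed Jacobian and $\partial$ the transposed Clarke generalized Jacobian [10]. The $i$th partial derivative of $g$ is written as a row $g_i'$. The norm $\|\cdot\|$ is the standard Euclidean norm.

For a vector $s$ of positive widths, define

$$\Phi(x,s)=g(y(x,s)),\qquad y_i(x,s)=\phi(h_i(x),s_i).$$

Its gradient in $x$ is

$$D(x,s):=\nabla_x\Phi(x,s)=\sum_{i=1}^mF\Big(\frac{h_i(x)}{s_i}\Big)\nabla h_i(x)\,g_i'(y(x,s)).\tag{4}$$

The set on which $h_i=0$ and $\nabla h_i\ne0$ is a $C^1$ hypersurface, so it has measure zero. Outside these $m$ sets, $f$ is differentiable and

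$$\nabla f(x)=\sum_{i=1}^m\mathbf 1\{h_i(x)>0\}\,\nabla h_i(x)\,g_i'((h(x))_+).\tag{5}$$

**Definition 2** A *width rule* is a continuous even function $w:R^n\to R_+$ that is positive away from the origin. Positive functions $\sigma_i(x,\mu)$, continuously differentiable in $x$, *follow* $w$ if for each $\bar x$

$$\frac{\sigma_i(x,\mu)}{\mu}\to w(\nabla h_i(\bar x)),\qquad\nabla_x\sigma_i(x,\mu)\to0\qquad\text{as }x\to\bar x,\ \mu\downarrow0 .$$

Given such widths, we set

$$\tilde f(x,\mu)=\Phi(x,\sigma(x,\mu)).\tag{6}$$

By (2) and the chain rule, as $x\to\bar x$ and $\mu\downarrow0$,

$$\tilde f(x,\mu)=f(x)+O(\mu),\qquad \nabla_x\tilde f(x,\mu)=D(x,\sigma(x,\mu))+o(1).\tag{7}$$

Hence $\tilde f$ is a smoothing function of $f$, and its gradients are bounded near $(\bar x,0)$.

The construction in [7] has $w\equiv1$. The rule $w=\|\cdot\|$ is followed by

$$\sigma_i(x,\mu)=\Big(\mu^4+\sum_{j=1}^n\big(h_i(x+\mu e_j)-h_i(x)\big)^2\Big)^{1/2},\tag{8}$$

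where the $e_j$ are the coordinate vectors. The first limit in Definition 2 comes from the mean value theorem. The second comes from the Cauchy–Schwarz bound

$$\|\nabla_x\sigma_i(x,\mu)\|^2\le\sum_{j=1}^n\|\nabla h_i(x+\mu e_j)-\nabla h_i(x)\|^2 .$$

If $h_i$ is $C^2$, one may also take $\sigma_i=\mu(\mu^2+\|\nabla h_i(x)\|^2)^{1/2}$. For affine $h$ the widths do not depend on $x$, so (6) is as cheap to evaluate as the function in [7].

A random vector is *spherical* if its law is invariant under orthogonal maps. Let $\mathcal S_d$ be the set of kernels that are the density of one coordinate of a spherical vector in $R^d$. The set $\mathcal S_1$ contains every kernel, and we put $\mathcal S_0=\mathcal S_1$. Dropping a coordinate shows that $\mathcal S_{d+1}\subseteq\mathcal S_d$.

Let $U_d$ be one coordinate of a uniform point on the unit sphere of $R^d$. For $d\ge2$ its density is

$$\rho_d(s)=c_d(1-s^2)^{(d-3)/2},\qquad|s|<1,$$

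where $c_d$ is a normalizing constant. By polar decomposition, $\rho\in\mathcal S_d$ exactly when $S$ has the law of $QU_d$ for an independent random variable $Q>0$. Schoenberg's theorem [20] states that $\rho$ lies in every $\mathcal S_d$ if and only if it is a scale mixture of centered normal densities.

The next three examples are the kernels used in [7]. The two mixture representations are classical [1].

**Example 2** The uniform kernel on $[-\frac12,\frac12]$ is in $\mathcal S_3$, because $\rho_3$ is constant. It is not in $\mathcal S_4$. Indeed, a kernel in $\mathcal S_4$ agrees almost everywhere with $E[Q^{-1}\rho_4(s/Q)]$. The integrand is continuous in $s$ and at most $c_4/|s|$, so this function has no jump at $s=\frac12$.

**Example 3** The neural network kernel $\rho(s)=e^{-s}/(1+e^{-s})^2$ gives $\phi(t,\sigma)=\sigma\ln(1+e^{t/\sigma})$. Its characteristic function is

$$\frac{\pi t}{\sinh\pi t}=\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)^{-1}=E\exp\Big(-t^2\sum_{j\ge1}\frac{\eta_j}{j^2}\Big),$$

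with independent standard exponential variables $\eta_j$. So it is a normal scale mixture.

**Example 4** The CHKS kernel gives $\phi(t,\sigma)=\frac12(t+\sqrt{t^2+4\sigma^2})$. It is the normal scale mixture

$$\rho(s)=\frac2{(s^2+4)^{3/2}}=\frac4{\sqrt\pi}\int_0^\infty\lambda^{1/2}e^{-4\lambda}e^{-\lambda s^2}d\lambda .$$

We say that $\rho$ is *attracted to the normal law* if, for independent copies $S_j$ of $S$ and some constants $\alpha_N>0$, the sums $(S_1+\dots+S_N)/\alpha_N$ converge in law to a standard normal variable. This holds if and only if $\int_{-t}^ts^2\rho(s)ds$ is slowly varying at infinity [15, Section XVII.5]. The condition covers all kernels with finite variance. It also covers the CHKS kernel, for which the integral is asymptotic to $4\ln t$.

**Remark 1** Scaling a width by a gradient norm is an established idea. Averaging a function of $a^Tx$ over a spherical perturbation of $x$ gives a one-dimensional convolution whose width is proportional to $\|a\|$. This fact underlies induced smoothing in statistics [2], and a version for a single neuron appears in [11, Theorem 2]. Gradient-dependent widths are also used in level set methods [13]. Our contribution is to determine when the scaling gives gradient consistency for (1). The averaging argument suggests the class $\mathcal S_n$, but the answer is $\mathcal S_{n-1}$.

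## 4 Analysis of smoothing functions

We call a pair $(\rho,w)$ *consistent on $R^n$* if (6) is gradient consistent for all $m,q$, all continuously differentiable $h:R^n\to R^m$ and $g:R^m\to R^q$, and all widths following $w$.

A *linear counterexample* consists of a scalar function $f(x)=\sum_i\lambda_i(a_i^Tx)_+$ with all $a_i\neq0$, and a point $z$, such that the widths $\sigma_i=\mu w(a_i)$ give

$$\nabla_x\tilde f(\mu z,\mu)=0\ \text{ for all }\mu,\qquad\text{but}\qquad0\notin\partial f(0).$$

A pair that has a linear counterexample is not consistent.

**Theorem 1** *Let $\rho$ be a kernel.*

*(i) For each $n\ge1$, the pair $(\rho,\|\cdot\|)$ is consistent on $R^n$ if and only if $\rho\in\mathcal S_{n-1}$.*

*(ii) Let $n\ge3$, let $\rho$ be attracted to the normal law, and let $w$ be a width rule. Then $(\rho,w)$ is consistent on $R^n$ if and only if $\rho\in\mathcal S_{n-1}$ and $w(a)=\|Ba\|$ for a nonsingular matrix $B$.*

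*(iii) Every pair in (i) or (ii) that is not consistent has a linear counterexample.*

Schoenberg's theorem and Examples 2–4 give the following consequence.

**Corollary 1** *The pair $(\rho,\|\cdot\|)$ is consistent in all dimensions if and only if $\rho$ is a scale mixture of centered normal densities. This holds for the neural network and CHKS kernels. For the uniform kernel, the pair is consistent on $R^n$ if and only if $n\le4$.*

We prove Theorem 1 at the end of subsection 4.2.

### 4.1 Sufficiency

The first lemma is known for scalar functions [7,18]. We include a proof that covers vector-valued maps.

**Lemma 1** *Let $\tilde f$ be a smoothing function of a locally Lipschitz map $f:R^n\to R^q$, with gradients bounded near $(\bar x,0)$. Then $G_{\tilde f}(\bar x)$ is nonempty and compact, and it contains $\partial f(\bar x)$.*

*Proof* The set of limits of gradients is nonempty and compact, and so is its convex hull. Let $K$ be the closed $\varepsilon$-neighborhood of $G_{\tilde f}(\bar x)$. By boundedness, there is an open ball about $\bar x$ on which $\nabla_x\tilde f(\cdot,\mu)\in K$ for all small $\mu$.

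Let $f$ be differentiable at a point $x$ of this ball, and let $\psi$ be a smooth probability density with compact support. Since $K$ is closed and convex, for small $\eta$ and $\mu$ we have

$$-\frac1\eta\int\nabla\psi(u)\,\tilde f(x+\eta u,\mu)^Tdu=\int\psi(u)\nabla_x\tilde f(x+\eta u,\mu)\,du\in K .$$

The convergence in Definition 1 is locally uniform. Letting $\mu\downarrow0$ and then $\eta\downarrow0$, the left side tends to $\nabla f(x)$. Hence $\nabla f(x)\in K$, and so $\partial f(\bar x)\subseteq K$. Finally let $\varepsilon\downarrow0$. ∎

The next lemma accounts for the gain of one dimension.

**Lemma 2** *Let $\rho\in\mathcal S_{n-1}$ and $z\in R^n$. There is a random vector $Z$ in $R^n$ such that, for all $a\ne0$,*

$$P(a^TZ>0)=F(a^Tz/\|a\|),\qquad P(a^TZ=0)=0.\tag{9}$$

*Proof* The second identity follows from the first, applied to $a$ and $-a$. We may assume $\|a\|=1$. For $n=1$, take $Z=z+S$.

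Let $d=n-1\ge1$, and write $U=U_d$ and $r=\|z\|$. Except when $d=r=1$, we construct a vector $Z_z$ with

$$P(a^TZ_z>0)=P(U<a^Tz)\qquad\text{for all unit vectors }a.\tag{10}$$

*Case $r\le1$.* Let $\Gamma$ be standard normal in $R^n$. Let $\chi\ge0$ be independent of $\Gamma$, with $\chi^2$ chi-squared with $d-1$ degrees of freedom ($\chi=0$ if $d=1$). Put

$$Z_z=\chi z+(I-zz^T)^{1/2}\Gamma .$$

With $t=a^Tz$, the variable $a^TZ_z$ has the law of $t\chi-\sqrt{1-t^2}\,N$, where $N$ is standard normal and independent of $\chi$. For $|t|<1$, this is positive exactly when $N/\sqrt{N^2+\chi^2}<t$, up to a null event. The last ratio has the law of $U$, which gives (10). If $t=1$ or $t=-1$, then $d\ge2$, and both sides of (10) equal $1$ or $0$, respectively.

*Case $r>1$.* Put $T=U/\sqrt{r^2-U^2}$. We claim that $T$ has the law of a coordinate of a spherical vector in $R^d$. For $d=1$ this is just the symmetry of $T$.

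For $d\ge2$, let $\beta=\sqrt{r^2-1}$. The substitution $u=r\tau/\sqrt{1+\tau^2}$ shows that $T$ has density

$$c_d\,r\,(1-\beta^2\tau^2)^{(d-3)/2}(1+\tau^2)^{-d/2},\qquad|\tau|<1/\beta .$$

For $s=\beta\tau$ we have $1+\tau^2=(r^2-(1-s^2))/\beta^2$. So the density of $\beta T$ on $(-1,1)$ is proportional to

$$(1-s^2)^{(d-3)/2}\Big(1-\frac{1-s^2}{r^2}\Big)^{-d/2}=\sum_{j\ge0}\binom{d/2+j-1}{j}r^{-2j}(1-s^2)^{(d+2j-3)/2}.$$

All coefficients are positive. This density is therefore a mixture of the kernels $\rho_{d+2j}\in\mathcal S_{d+2j}\subseteq\mathcal S_d$. Mixtures and multiples of spherical vectors are spherical, which proves the claim.

Let $e=z/r$. Choose a spherical vector $W$ in the $d$-dimensional space $e^\perp$ whose coordinates have the law of $T$, and put $Z_z=e+W$. Write $a=e\cos\theta+\omega\sin\theta$, with a unit vector $\omega\perp e$ and $0<\theta<\pi$. Then

$$P(a^TZ_z>0)=P(T<\cot\theta)=P(U<r\cos\theta),$$

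because $u\mapsto u/\sqrt{r^2-u^2}$ is increasing on $(-r,r)$ and sends $r\cos\theta$ to $\cot\theta$. This is (10). For $a=\pm e$, (10) follows from $|U|\le1<r$.

Finally, represent $S$ as $QU$. The laws constructed above depend measurably on $z$, so we may let $Z$ have the law of $Z_{z/Q}$ conditionally on $Q$. If $d=1$, then $Q=|S|$ has no atoms, and the excluded case $\|z/Q\|=1$ has probability zero. Now (10) gives $P(a^TZ>0)=P(QU<a^Tz)=F(a^Tz)$. ∎

We use Lemma 2 to express smoothed gradients, asymptotically, as averages of true gradients.

**Lemma 3** *Let $\rho\in\mathcal S_{n-1}$, $x^k\to\bar x$ and $\mu_k\downarrow0$. Along a subsequence there are random points $\zeta^k$, each having a density and satisfying $\|\zeta^k-x^k\|\le2\mu_k^{3/4}$, with the following property. For all continuously differentiable $g,h$ and all positive $s_i^k$ with $s_i^k/\mu_k\to\|\nabla h_i(\bar x)\|$,*

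$$D(x^k,s^k)-E\nabla f(\zeta^k)\to0.\tag{11}$$

*Neither the subsequence nor the points $\zeta^k$ depend on $g$, $h$ or $s^k$.*

*Proof* Put $z^k=(x^k-\bar x)/\mu_k$. Along a subsequence, one of two cases holds.

(A) $z^k\to z$. Let $Y=Z-z$, with $Z$ from Lemma 2.

(B) $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to e$. Let $Y$ be a spherical vector in $e^\perp$ whose coordinates have density $\rho$ ($Y=0$ if $n=1$).

Take $Y'$ uniform on the unit ball of $R^n$ and independent of $Y$. Set

$$Y^k=Y\,\mathbf 1\{\|Y\|\le\mu_k^{-1/4}\}+\mu_kY',\qquad\zeta^k=x^k+\mu_kY^k .$$

Then $\zeta^k$ has a density and satisfies the stated bound, and $Y^k\to Y$ almost surely.

Let $a_i=\nabla h_i(\bar x)$. By (2), (4), (5) and continuity, the left side of (11) equals

$$\sum_{i=1}^m\Big[F\Big(\frac{h_i(x^k)}{s_i^k}\Big)-P(h_i(\zeta^k)>0)\Big]a_i\,g_i'((h(\bar x))_+)+o(1).$$

It is enough to show that the bracket tends to zero when $a:=a_i\ne0$. Define

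$$b_k=\frac{h_i(x^k)}{\mu_k},\qquad A_k=\frac{s_i^k}{\mu_k}S,\qquad V_k=\frac{h_i(\zeta^k)-h_i(x^k)}{\mu_k}.$$

The bracket is

$$P(b_k+A_k>0)-P(b_k+V_k>0).\tag{12}$$

Almost surely, $A_k\to\|a\|S$, and $V_k\to a^TY$ by the mean value theorem. Both sequences are therefore tight, and (12) tends to zero whenever $|b_k|\to\infty$. This settles the case $h_i(\bar x)\ne0$.

Suppose $h_i(\bar x)=0$. Then $b_k=(a+o(1))^Tz^k$.

In case (A), $b_k\to a^Tz$ and $b_k+V_k\to a^TZ$ almost surely. By (9), both probabilities in (12) tend to $F(a^Tz/\|a\|)$.

In case (B) with $a^Te\ne0$, we have $|b_k|\to\infty$.

In case (B) with $a^Te=0$, both $A_k$ and $V_k$ converge in law to $\|a\|S$. The limiting distribution function is continuous, so the distribution functions converge uniformly (Pólya's theorem). Hence (12) tends to zero, whatever the behavior of $b_k$. ∎

The points $\zeta^k$ lie in balls that shrink to $\bar x$. For every locally Lipschitz map $f$, the set-valued map $\partial f$ is upper semicontinuous with compact convex values [10]. Consequently

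$$\mathrm{dist}\big(E\nabla f(\zeta^k),\,\partial f(\bar x)\big)\to0.\tag{13}$$

### 4.2 Necessity

**Lemma 4** *Suppose $(\rho,w)$ has no linear counterexample on $R^n$. For any $z$ and any nonzero $a_1,\dots,a_m$, there is a random vector $Z$ with*

$$P(a_i^TZ>0)=F(a_i^Tz/w(a_i)),\qquad i=1,\dots,m.$$

*Proof* Let $p\in R^m$ collect the right sides. Let $\Omega=\{u\mid a_i^Tu\ne0\text{ for all }i\}$, and for $u\in\Omega$ let $\pi(u)\in\{0,1\}^m$ have entries $\mathbf 1\{a_i^Tu>0\}$. If $p$ is in the convex hull of the finite set $\pi(\Omega)$, the convex weights define the law of $Z$.

Otherwise there is $c\in R^m$ with $c^Tp>\max_{u\in\Omega}c^T\pi(u)$. Fix $\bar u\in\Omega$ and put

$$\lambda_i=\frac{c_i}{a_i^T\bar u},\qquad v=\sum_i\lambda_ip_ia_i,\qquad f(x)=\sum_i\lambda_i(a_i^Tx)_+-v^Tx .$$

If $v\ne0$, write $v^Tx=(v^Tx)_+-(-v^Tx)_+$. Since $w$ is even, (2) shows that smoothing leaves this term unchanged. Hence

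$$\nabla_x\tilde f(\mu z,\mu)=\sum_i\lambda_ip_ia_i-v=0 .$$

On the other hand, $\bar u^T\nabla f(u)=c^T\pi(u)-c^Tp<0$ for all $u\in\Omega$. By [10, Theorem 2.5.1], $\partial f(0)$ is the convex hull of these finitely many gradients. So $0\notin\partial f(0)$, and we have a linear counterexample, contrary to the assumption. ∎

**Lemma 5** *Suppose $n\ge2$ and $(\rho,w)$ has no linear counterexample on $R^n$. Every subspace $V$ of dimension $n-1$ carries a random vector $Y$ such that $u^TY$ has the law of $w(u)S$ for all $u\in V$.*

*Proof* Write $V=e^\perp$ with $\|e\|=1$, and let $\Pi$ be the orthogonal projection onto $V$. Let $V_0$ be a countable dense subset of $V\setminus\{0\}$. Enumerate as $(u_i,b_i)$ all pairs with $u_i\in V_0$ and $b_i$ rational.

For each $k$, apply Lemma 4 with $z=ke$ to the vectors $e$ and $u_i+b_ie/k$, $i\le k$. Call the result $Z_k$. The event $\{e^TZ_k>0\}$ has probability $F(k/w(e))\to1$. Put $Y_k=k\Pi Z_k/(e^TZ_k)$ on this event, and $Y_k=0$ elsewhere. On the event,

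$$(u_i+b_ie/k)^TZ_k=\frac{e^TZ_k}{k}\,(u_i^TY_k+b_i).$$

Since $(u_i+b_ie/k)^Tz=b_i$ and $w$ is continuous, for each fixed $i$ we get

$$P(u_i^TY_k+b_i>0)\to F(b_i/w(u_i))=P(w(u_i)S+b_i>0).$$

Thus $u^TY_k$ converges in law to $w(u)S$ for every $u\in V_0$. As $V_0$ contains a basis of $V$, the sequence $Y_k$ is tight. Any limit $Y$ of a subsequence has the required property on $V_0$. By continuity of characteristic functions and of $w$, it has the property on all of $V$. ∎

Vectors with the property in Lemma 5 were studied by Eaton [12] as multidimensional versions of $S$. The observation that finite variance forces $w$ to be Euclidean belongs to that theory, and we adapt it below.

*Proof of Theorem 1* Let $\rho\in\mathcal S_{n-1}$ and $w=\|\cdot\|$. Suppose $\nabla_x\tilde f(x^k,\mu_k)\to v$, with $x^k\to\bar x$ and $\mu_k\downarrow0$. Apply Lemma 3 with $s^k=\sigma(x^k,\mu_k)$. From (7), (11) and (13) we get $v\in\partial f(\bar x)$. Hence $G_{\tilde f}(\bar x)\subseteq\partial f(\bar x)$, and Lemma 1 gives equality.

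Conversely, suppose $(\rho,\|\cdot\|)$ has no linear counterexample. For $n=1$ the condition $\rho\in\mathcal S_0$ is automatic. For $n\ge2$, the characteristic function of the vector $Y$ in Lemma 5 depends only on $\|u\|$. So $Y$ is spherical in $V$, and $\rho\in\mathcal S_{n-1}$. This proves (i) and the corresponding part of (iii).

The substitution $x=B^Tx'$, with $B$ nonsingular, multiplies all gradients and subdifferentials by $B$. It preserves consistency and linear counterexamples, and it turns the rule $\|B\cdot\|$ into $\|\cdot\|$. So the same conclusions hold for $w=\|B\cdot\|$. It remains to show that, under the hypotheses of (ii), a rule with no linear counterexample has this form.

Fix a subspace $V$ of dimension $n-1$ and take independent copies $Y^{(j)}$ of the vector in Lemma 5. Put $W_N=(Y^{(1)}+\dots+Y^{(N)})/\alpha_N$. For $u\in V$, the variable $u^TW_N$ converges in law to a centered normal variable with variance $w(u)^2$. Hence $W_N$ is tight, and a limit $W$ of a subsequence satisfies

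$$w(u)^2=E(u^TW)^2,\qquad u\in V .$$

Since $n\ge3$, any two vectors lie in a common subspace $V$ of this kind. The continuous function $w^2$ therefore satisfies the parallelogram identity on $R^n$, so it is a quadratic form by the Jordan–von Neumann argument. It is positive definite, which gives $w=\|B\cdot\|$ with $B$ nonsingular. ∎

**Remark 2** Part (ii) needs some condition on the tails of $\rho$. Let $\rho$ be symmetric $p$-stable with $1<p<2$, and let $Y\in R^n$ have independent coordinates with density $\rho$. Then $a^TY$ has the law of $\|a\|_pS$ for all $a$. With this $Y$, the last paragraph of the proof of Lemma 3 applies to every $a\ne0$. It follows that $(\rho,\|\cdot\|_p)$ is consistent.

### 4.3 Expectations and an outer plus function

The random points in Lemma 3 serve all $g$ and $h$ at once. This allows us to integrate (11).

**Theorem 2** *Let $\rho\in\mathcal S_{n-1}$. For $\xi$ in a probability space, let $f_\xi=g_\xi((h_\xi)_+)$, with continuously differentiable $h_\xi:R^n\to R^m$ and $g_\xi:R^m\to R^q$. Define $\tilde f_\xi$ by (6), with widths following $\|\cdot\|$. Assume that $g_\xi$, $h_\xi$ and the widths are measurable in $\xi$. Assume also that for each ball $K$ there is an integrable function $L$ with*

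$$\|\tilde f_\xi(x,\mu)\|+\|\nabla_x\tilde f_\xi(x,\mu)\|\le L(\xi),\qquad x\in K,\ 0<\mu\le1.$$

*Then $\tilde f=E_\xi\tilde f_\xi$ is a smoothing function of $f=E_\xi f_\xi$, and $G_{\tilde f}(x)=\partial f(x)$ for all $x$.*

*Proof* Letting $\mu\downarrow0$ shows that on $K$ the map $f_\xi$ is bounded by $L(\xi)$ and is $L(\xi)$-Lipschitz. So $f$ is locally Lipschitz. By dominated convergence, $\tilde f$ is a smoothing function of $f$, with locally bounded gradient $E_\xi\nabla_x\tilde f_\xi$. Lemma 1 gives $\partial f(x)\subseteq G_{\tilde f}(x)$.

The set of pairs $(\xi,x)$ excluded in (5) is measurable, and its section at each $\xi$ has measure zero. By Fubini's theorem, for almost every $x$, formula (5) holds for almost every $f_\xi$. At such $x$, dominated convergence gives $\nabla f(x)=E_\xi\nabla f_\xi(x)$.

Let $x^k\to\bar x$, $\mu_k\downarrow0$ and $\nabla_x\tilde f(x^k,\mu_k)\to v$. Take the subsequence and the points $\zeta^k$ from Lemma 3, independent of $\xi$. Since $\zeta^k$ has a density,

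$$\nabla_x\tilde f(x^k,\mu_k)-E_\zeta\nabla f(\zeta^k)=E_\xi\big[\nabla_x\tilde f_\xi(x^k,\mu_k)-E_\zeta\nabla f_\xi(\zeta^k)\big].$$

The integrand tends to zero for each $\xi$, by (7) and (11). Its norm is at most $2L(\xi)$ if $K$ is large enough. So the left side tends to zero, and (13) gives $v\in\partial f(\bar x)$. ∎

**Example 5** In (3), assume $E(\|M_\xi\|^2+\|q_\xi\|^2)<\infty$. Put $\sigma_{\xi,i}=\mu(\mu^2+\|e_i-M_\xi^Te_i\|^2)^{1/2}$ and

$$\tilde f(x,\mu)=E\sum_{i=1}^n\Big(x_i-\phi\big(x_i-(M_\xi x+q_\xi)_i,\ \sigma_{\xi,i}\big)\Big)^2 .$$

On each ball, the integrand and its gradient are bounded by a multiple of $1+\|M_\xi\|^2+\|q_\xi\|^2$. With the CHKS or neural network kernel, Theorem 2 gives $G_{\tilde f}=\partial f$ everywhere. The distribution of $\xi$ may have atoms.

**Remark 3** For $q>1$, the Jacobian consistency of [9] refers to the product of the subdifferentials of the components of $f$. Theorems 1 and 2 give the Clarke generalized Jacobian, which can be a proper subset of that product.

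Corollary 1 of [7] concerns the function $(f)_+$. It becomes valid when the outer plus function is shifted.

**Corollary 2** *Let $\rho\in\mathcal S_{n-1}$, let $f$ be as in (1), and let $\tilde f$ be given by (6) with widths following $\|\cdot\|$. Then $\phi(\tilde f(x,\mu)-\sqrt\mu,\mu)$ is a gradient consistent smoothing function of $\hat f=(f)_+$.*

*Proof* It is a smoothing function by (2) and (7), and Lemma 1 applies. For $x^k\to\bar x$ and $\mu_k\downarrow0$, its gradient is $\theta_k\nabla_x\tilde f(x^k,\mu_k)$, where

$$\theta_k=F\big((\tilde f(x^k,\mu_k)-\sqrt{\mu_k})/\mu_k\big).$$

Passing to a subsequence, we may assume that $\theta_k\to\theta\in[0,1]$, that $\nabla_x\tilde f(x^k,\mu_k)\to v$, and that (11) holds.

If $\theta<1$, then $f(\bar x)\le0$. So $\bar x$ minimizes $\hat f$, and $0\in\partial\hat f(\bar x)$.

If $\theta>0$, the argument of $F$ is bounded below, and (7) gives $f(x^k)\ge\sqrt{\mu_k}-O(\mu_k)$. Hence $f(\zeta^k)\ge\sqrt{\mu_k}-O(\mu_k^{3/4})>0$ for large $k$, and $\nabla\hat f(\zeta^k)=\nabla f(\zeta^k)$ almost surely. Now (7), (11), and (13) applied to $\hat f$, give $v\in\partial\hat f(\bar x)$.

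By convexity, $\theta v\in\partial\hat f(\bar x)$ in all cases. ∎

## 5 Smoothing algorithms

For nonlinear $h$, the widths (8) require $n$ further evaluations of $h$, and their dependence on $x$ need not preserve convexity. Both drawbacks disappear if the widths are held fixed during each inner iteration.

For fixed $s$, the function $\Phi(\cdot,s)$ costs the same as the smoothing function in [7]. If $g$ is convex and nondecreasing and each $h_i$ is convex, then $\Phi(\cdot,s)$ is convex, because $\phi(\cdot,s_i)$ is convex and nondecreasing. So part (ii) of [7, Theorem 1] is retained.

In this section $q=1$, and $N_X$ denotes the normal cone of $X$.

**Scaled smoothing method**

Step 1. Choose $x^0\in X$, $\mu_0\in(0,1]$, $\tau\in(0,1)$ and $\gamma>0$. Set $k=0$.

Step 2. Put $s_i^k=\mu_k(\mu_k+\|\nabla h_i(x^k)\|)$ and $\Psi_k(x)=\Phi(x,s^k)+\frac12\|x-x^k\|^2$.

Step 3. Find $x^{k+1}\in X$ with

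$$\Psi_k(x^{k+1})\le\Psi_k(x^k),\qquad\mathrm{dist}\big(-\nabla\Psi_k(x^{k+1}),N_X(x^{k+1})\big)\le\gamma\mu_k .$$

Set $\mu_{k+1}=\tau\mu_k$, increase $k$, and return to Step 2.

Step 3 asks only for descent and approximate stationarity. If $X$ is compact, a minimizer of $\Psi_k$ on $X$ meets both conditions, so the step is well defined.

**Theorem 3** *Let $X$ be compact and convex, let $g$ and $h$ be continuously differentiable, and let $\rho\in\mathcal S_{n-1}$. Every accumulation point $\bar x$ of the scaled smoothing method satisfies $0\in\partial f(\bar x)+N_X(\bar x)$.*

*Proof* By (2) and compactness, there is $C$ with $|\Phi(\cdot,s^k)-f|\le C\mu_k$ on $X$ for all $k$. Step 3 gives

$$f(x^{k+1})+\tfrac12\|x^{k+1}-x^k\|^2\le f(x^k)+2C\mu_k .$$

Since $\sum\mu_k<\infty$, summing shows that $x^{k+1}-x^k\to0$.

Take a subsequence along which $x^{k+1}\to\bar x$ and the bounded vectors $D(x^{k+1},s^k)$ tend to some $v$. Along it $x^k\to\bar x$ as well, so $s_i^k/\mu_k\to\|\nabla h_i(\bar x)\|$. Lemma 3, applied to the points $x^{k+1}$, and (13) give $v\in\partial f(\bar x)$. Also $\nabla\Psi_k(x^{k+1})\to v$. As the graph of $N_X$ is closed, Step 3 gives $-v\in N_X(\bar x)$. ∎

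With Lipschitz derivatives and a suitable kernel, the same scaling gives an explicit complexity bound. Let

$$\partial_\delta f(x)=\mathrm{con}\bigcup_{\|u-x\|\le\delta}\partial f(u)$$

be the Goldstein subdifferential. We allow zero widths by setting $\phi(t,0)=(t)_+$ and omitting from (4) the terms with $\nabla h_i(x)=0$.

**Proposition 1** *Let $X=R^n$, let $f$ be bounded below, and use the kernel $\rho_{n+2}$. Suppose there are positive constants such that, everywhere, $\|\nabla h_i\|\le L_h$, each $\nabla h_i$ is $M_h$-Lipschitz, $\|\nabla g\|_1\le L_g$, and $\|\nabla g(y)-\nabla g(y')\|_1\le M_g\|y-y'\|_\infty$. Given $\delta,\varepsilon\in(0,1]$, put*

$$L=L_gL_h,\quad C=2M_gL_h^2+2\sqrt n\,L_gM_h,\quad\mu=\min\Big(\delta,\frac{\varepsilon}{8C}\Big),\quad\Lambda=\frac{2\sqrt n\,L}{\mu}.$$

*Iterate $x^{k+1}=x^k-D_k/\Lambda$, where $D_k=D(x^k,s^k)$ and $s_i^k=\mu\|\nabla h_i(x^k)\|$, until $\|D_k\|\le\varepsilon/2$. The iteration stops after at most*

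$$\frac{32\sqrt n\,L\,(f(x^0)-\inf f+L\mu)}{\mu\,\varepsilon^2}$$

*steps, at a point with $\mathrm{dist}(0,\partial_\delta f(x^k))\le\varepsilon$.*

*Proof* Let $Y$ be uniform on the unit ball, whose volume we denote by $\nu_n$. The coordinates of $Y$ have density $\rho_{n+2}$, with maximum $\nu_{n-1}/\nu_n\le\sqrt n$.

Put $f_\mu(x)=Ef(x+\mu Y)$. Then $\nabla f_\mu(x)=E\nabla f(x+\mu Y)\in\partial_\delta f(x)$. Two balls of radius $\mu$ whose centers are a distance $t$ apart have a symmetric difference of volume at most $2\nu_{n-1}\mu^{n-1}t$. Since $\|\nabla f\|\le L$, it follows that $\nabla f_\mu$ is $\Lambda$-Lipschitz.

Write $x=x^k$ and $a_i=\nabla h_i(x)$. We pass from the expectation of (5) at $x+\mu Y$ to $D_k$ in three steps.

First, replace the argument of $g_i'$ by $y(x,s^k)$. By (2) and $\kappa\le1$, each entry moves by at most $2L_h\mu$. The error is at most $2M_gL_h^2\mu$.

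Second, replace $\nabla h_i(x+\mu Y)$ by $a_i$. The error is at most $L_gM_h\mu$.

Third, for $a_i\ne0$, replace $h_i(x+\mu Y)$ in the indicator by $h_i(x)+\mu a_i^TY$. The indicator can change only if $|h_i(x)+\mu a_i^TY|\le M_h\mu^2/2$, an event of probability at most $\sqrt n\,M_h\mu/\|a_i\|$. The error is at most $\sqrt n\,L_gM_h\mu$.

The new indicator has mean $F(h_i(x)/s_i^k)$. Therefore

$$\|D_k-\nabla f_\mu(x^k)\|\le C\mu\le\varepsilon/8 .$$

This proves the assertion about the final point. While $\|D_k\|>\varepsilon/2$, the error is at most $\|D_k\|/4$, and

$$f_\mu(x^{k+1})\le f_\mu(x^k)-\frac{\nabla f_\mu(x^k)^TD_k}{\Lambda}+\frac{\|D_k\|^2}{2\Lambda}\le f_\mu(x^k)-\frac{\varepsilon^2}{16\Lambda}.$$

The bound on the number of steps follows from $f_\mu(x^0)\le f(x^0)+L\mu$ and $f_\mu\ge\inf f$. ∎

**Remark 4** For $\delta=\varepsilon$, Proposition 1 gives a deterministic bound of order $\varepsilon^{-3}$ that is polynomial in $n$ and the Lipschitz constants. Each step evaluates $h$, $\nabla h$ and $\nabla g$ once. The bound relies on the structure (1). For general Lipschitz functions given by a local oracle, Kornowski [17] shows that deterministic methods need a number of queries exponential in $n$.

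## References

1. D.F. Andrews and C.L. Mallows, Scale mixtures of normal distributions, J. Roy. Statist. Soc. B, 36(1974) 99-102.
2. B.M. Brown and Y.-G. Wang, Standard errors and covariance matrices for smoothed rank estimators, Biometrika, 92(2005) 149-158.
3. J.V. Burke, X. Chen and H. Sun, The subdifferential of measurable composite max integrands and smoothing approximation, Math. Program., 181(2020) 229-264.
4. J.V. Burke and T. Hoheisel, Epi-convergent smoothing with applications to convex composite functions, SIAM J. Optim., 23(2013) 1457-1479.
5. J.V. Burke, T. Hoheisel and C. Kanzow, Gradient consistency for integral-convolution smoothing functions, Set-Valued Var. Anal., 21(2013) 359-376.
6. C. Chen and O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl., 5(1996) 97-138.
7. X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Math. Program., 134(2012) 71-99.
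8. X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res., 30(2005) 1022-1038.
9. X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, Math. Comput., 67(1998) 519-540.
10. F.H. Clarke, Optimization and Nonsmooth Analysis, John Wiley, New York, 1983.
11. A.-K. Dombrowski, M. Alber, C.J. Anders, M. Ackermann, K.-R. Müller and P. Kessel, Explanations can be manipulated and geometry is to blame, arXiv:1906.07983, 2019.
12. M.L. Eaton, On the projections of isotropic distributions, Ann. Statist., 9(1981) 391-400.
13. B. Engquist, A.-K. Tornberg and R. Tsai, Discretization of Dirac delta functions in level set methods, J. Comput. Phys., 207(2005) 28-51.
14. Y.M. Ermoliev, V.I. Norkin and R.J-B Wets, The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim., 33(1995) 149-167.
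15. W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition, John Wiley, New York, 1971.
16. M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, arXiv:2302.08300, 2023.
17. G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.
18. R.T. Rockafellar and R.J-B Wets, Variational Analysis, Springer-Verlag, New York, 1998.
19. S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272, 2024, revised 2026.
20. I.J. Schoenberg, Metric spaces and completely monotone functions, Ann. Math., 39(1938) 811-841.
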